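# Doubly Exponential Bounds for the Chairman Theorem and the Hardness of Approximating the Social Entropy Process

Claude

*Autonomous unpublished manuscript*

**Abstract:** The social entropy process merges the possibly inconsistent knowledge of several experts into one probability function. It can be approached by repeated projecting and pooling in the presence of a chairman of small weight $\lambda$, and Adamčík asked how $\lambda$ and the number of rounds should be chosen. We determine their worst-case order for two equally weighted experts who state linear constraints on $J$ positive probabilities, with integer coefficients bounded by $N\ge3$. The error caused by the chairman is at most a constant times $\lambda$, and for large $J$, the best constant lies between $N^{2^{cJ}}$ and $N^{2^{CJ}}$, where $c,C>0$ are absolute. The number of rounds needed for a small fixed accuracy has the same order, even if the chairman varies his weight. We also prove that approximating the process within $\ell_1$-error $1/5$, by any method, is at least as hard as linear programming with coefficients given by straight-line programs, and so is PosSLP-hard. The lower bounds hold even when all probabilities lie between $1/(2J)$ and $3/(2J)$.

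**Keywords:** Kullback–Leibler divergence; pooling operator; probabilistic merging; social entropy process; rate of convergence; PosSLP

## 1. Background

### 1.1. Introduction

The principle of maximum entropy cannot be applied directly to experts who contradict each other. The social entropy process $\mathbf{SEP}$ of Wilmers [1] therefore first finds the probability functions that are, on average, closest to the experts in the Kullback–Leibler divergence, and then selects the most entropic of them.

Building on Csiszár and Tusnády [2] and on Matúš [3], Adamčík [4] obtained this point as the limit of a deliberation. A chairman announces a probability function, and each expert replies with the nearest one that she accepts. The chairman pools the replies with the uniform function, to which he gives weight $\lambda$, and announces the result. If the number of rounds tends to infinity and then $\lambda$ tends to zero, the announcements tend to $\mathbf{SEP}$. Section 4.2 of [4] shows numerically that precision is paid for in rounds, and it leaves open the first of the following questions.

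- How small must $\lambda$ be, and how many rounds are needed, for a prescribed accuracy?
- Could an entirely different method be efficient?

We consider equally weighted experts who impose linear constraints, with integer coefficients bounded by $N\ge3$, on the positive probabilities of $J$ atoms. For two experts, large $J$ and a small fixed accuracy, the worst-case values of $1/\lambda$ and of the number of rounds both lie between $N^{2^{cJ}}$ and $N^{2^{CJ}}$ (Theorems 2–4). The answer to the second question is negative, unless the sign of an integer given by a straight-line program can be found in polynomial time (Theorem 5). This is the problem PosSLP of [5], for which, to our knowledge, no such algorithm is known.

Several ingredients have precedents. Repeated squaring gives Khachiyan's semidefinite programs with doubly exponential solutions; see [6]. Tarasov and Vyalyi [7] reduced PosSLP to exact semidefinite feasibility, and Bodirsky, Loho and Skomra [8] built doubly exponential coefficients into small semidefinite programs. Etessami and Yannakakis [9] showed that approaching a true fixed point can be PosSLP-hard. Closer to entropy, Franks and Reichenbach [10] found doubly exponential condition numbers in array scaling.

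In our examples, the constraints are linear, every probability is within a factor of two of uniform, and only constant accuracy is requested. The difficulty comes from the disagreement between the experts. It also differs from the intractability quoted in [4] from [11], which concerns the consistency of constraints in a propositional language. We list the atoms explicitly, so consistency is an ordinary linear program.

### 1.2. Merging with a Chairman

Let $\mathbb D^J$ be the set of positive probability functions on $J\ge2$ atoms, and let $\mathbf u$ be the uniform one. We write $\|\cdot\|$ for the $\ell_1$-norm and $\mathrm{KL}(\mathbf v\|\mathbf w)=\sum_jv_j\log(v_j/w_j)$. We use the standard bounds:

$$\tfrac12\|\mathbf v-\mathbf w\|^2\le \mathrm{KL}(\mathbf v\|\mathbf w)\le\sum_j\frac{(v_j-w_j)^2}{w_j}.\tag{1}$$

The left one remains true for positive $\mathbf w$ with $\sum_jw_j\le1$, as the missing mass can be put on a new atom.

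An *$N$-polytope* is a nonempty subset of $\mathbb D^J$ that is defined in $\mathbb R^J$ by $\sum_jw_j=1$ and finitely many non-strict linear inequalities, whose coefficients and constants are integers of absolute value at most $N$.

Let the experts hold $N$-polytopes $W_1,\dots,W_n$. For a weighting vector $\mathbf a$, $\mathbf{LinOp_a}$ is the weighted arithmetic mean, and $\mathbf{LogOp_a}$ is the normalized weighted geometric mean. Omitted weights are equal. There are two ways to pair projections with pooling.

- In the *linear case*, $\pi_i\mathbf v$ minimizes $\mathrm{KL}(\cdot\|\mathbf v)$ over $W_i$, and $\mathbf{Pool}=\mathbf{LinOp}$.
- In the *logarithmic case*, $\pi_i\mathbf v$ minimizes $\mathrm{KL}(\mathbf v\|\cdot)$ over $W_i$, and $\mathbf{Pool}=\mathbf{LogOp}$.

Statements that name no case apply to both. For $\mathbf w\in W_i$ and $\mathbf s,\mathbf v\in\mathbb D^J$, the Pythagorean and four-point properties ([4], Theorems 1 and 8) read:

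$$\mathrm{KL}(\mathbf w\|\pi_i\mathbf v)+\mathrm{KL}(\pi_i\mathbf v\|\mathbf v)\le \mathrm{KL}(\mathbf w\|\mathbf v)\quad\text{(linear case)},\tag{2}$$

$$\mathrm{KL}(\mathbf s\|\pi_i\mathbf v)\le \mathrm{KL}(\mathbf s\|\mathbf w)+\mathrm{KL}(\mathbf s\|\mathbf v)\quad\text{(logarithmic case)}.\tag{3}$$

If $\mathbf m$ and $\mathbf g$ are the linear and logarithmic pools of $\mathbf w^{(1)},\dots,\mathbf w^{(n)}$ with weights $\mathbf a$, then ([4], Theorems 2 and 4):

$$\sum_ia_i\mathrm{KL}(\mathbf w^{(i)}\|\mathbf v)=\sum_ia_i\mathrm{KL}(\mathbf w^{(i)}\|\mathbf m)+\mathrm{KL}(\mathbf m\|\mathbf v),\tag{4}$$

$$\sum_ia_i\mathrm{KL}(\mathbf v\|\mathbf w^{(i)})=\sum_ia_i\mathrm{KL}(\mathbf g\|\mathbf w^{(i)})+\mathrm{KL}(\mathbf v\|\mathbf g).\tag{5}$$

Let $\Phi(\mathbf w^{(1)},\dots,\mathbf w^{(n)})$ be the first term on the right of (4) or (5), according to the case, with equal weights. For $0<\lambda<1$, put:

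$$F(\mathbf v)=\mathbf{Pool}(\pi_1\mathbf v,\dots,\pi_n\mathbf v),\qquad F_\lambda(\mathbf v)=\mathbf{Pool}_{(\lambda,1-\lambda)}(\mathbf u,F(\mathbf v)).$$

We take the following facts from [4], Theorems 9, 11–14 and 16–21. The set $\Theta$ of fixed points of $F$ is nonempty, closed and convex. It consists of the pools of the minimizers of $\Phi$ over $W_1\times\dots\times W_n$, and the iterates of $F$ converge to a point of $\Theta$. The map $F_\lambda$ has a unique fixed point $\mathbf v^{[\lambda]}$. By the *chairman theorem*, $\mathbf v^{[\lambda]}$ converges as $\lambda\searrow0$ to a point of $\Theta$, called $\mathbf{coSEP}$ in the linear case and $\mathbf{SEP}$ in the logarithmic case.

In the logarithmic case, we also write:

$$\varphi(\mathbf v,\mathbf w^{(1)},\dots,\mathbf w^{(n)})=\frac1n\sum_i\mathrm{KL}(\mathbf v\|\mathbf w^{(i)}),\qquad h(\mathbf v)=\mathrm{KL}(\mathbf v\|\mathbf u).$$

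Then $\mathbf v^{[\lambda]}$, together with its projections, minimizes $(1-\lambda)\varphi+\lambda h$, while $\mathbf{SEP}$ minimizes $h$ over $\Theta$.

## 2. Disagreement and Arithmetic

### 2.1. Mirror-Image Experts

In this section, $n=2$. We show that the ratios in which two experts disagree can be made to carry out a computation. Table 1 lets us treat both cases together.

**Table 1.** The cost $c$, the involution $\psi$ and the ratio $\rho$.

| | Linear case ($\alpha>-\log2$) | Logarithmic case ($\alpha>-1$) |
|---|---|---|
| $c(p,q)$ | $p\log\frac{2p}{p+q}+q\log\frac{2q}{p+q}$ | $(\sqrt p-\sqrt q)^2$ |
| $\psi(\alpha)$ | $-\log(2-e^{-\alpha})$ | $-\alpha/(1+\alpha)$ |
| $\rho(\alpha)$ | $2e^\alpha-1$ | $(1+\alpha)^2$ |
| $\alpha+\psi(\alpha)$ | $-\log(1-(1-e^{-\alpha})^2)$ | $\alpha^2/(1+\alpha)$ |

We have $\psi(\psi(\alpha))=\alpha$ and $\rho(\psi(\alpha))=1/\rho(\alpha)$. On the complex disc $|\alpha|\le1/10$, both functions are analytic, with $\psi(\alpha)=-\alpha+\alpha^2+O(\alpha^3)$, $\rho(\alpha)=1+2\alpha+O(\alpha^2)$ and:

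$$|\alpha+\psi(\alpha)|\le2|\alpha|^2,\qquad|\psi(\alpha)|\le2|\alpha|,\qquad|\rho(\alpha)-1|\le3|\alpha|.\tag{6}$$

Put $E_\alpha(p,q)=c(p,q)+\alpha p+\psi(\alpha)q$. This function is homogeneous of degree one in $(p,q)$, and $E_\alpha(p,q)=E_{\psi(\alpha)}(q,p)$. With $\rho=\rho(\alpha)$, it equals, in the two cases respectively:

$$(p+q)\,\mathrm{KL}\Big(\frac{(p,q)}{p+q}\Big\|\frac{(1,\rho)}{1+\rho}\Big)\qquad\text{and}\qquad\frac{(\sqrt{\rho p}-\sqrt q)^2}{\sqrt\rho}.$$

Hence $E_\alpha(p,q)\ge0$, with equality exactly when $q=\rho p$. The same formulas, together with (1), give:

$$E_\alpha(p,q)\le2(q-\rho p)^2\qquad\text{if }p,q,\rho\ge\tfrac12.\tag{7}$$

Let $\Gamma(\mathbf w,\mathbf w')=\sum_jc(w_j,w'_j)$. Then $\Phi=\Gamma/2$ in the linear case, and $\Phi=-\log(1-\Gamma/2)$ in the logarithmic case. So $\Phi$ and $\Gamma$ have the same minimizers. If all probabilities in $W_1,W_2$ are at least $1/(2J)$, then $\Gamma\le1$ in the logarithmic case, and therefore, in both cases:

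$$\Phi-\min\Phi\le\Gamma-\min\Gamma.\tag{8}$$

**Lemma 1.** *Let $\sigma$ be an involution of the atoms, and let $W_2=\sigma W_1$. Suppose that $b_{\sigma j}=\psi(b_j)$ for all $j$ and that $\mathbf b\cdot\mathbf w$ is constant on $W_1$. Call a pair in $W_1\times W_2$ balanced if $w'_j=\rho(b_j)w_j$ for all $j$. If a balanced pair exists, then on $W_1\times W_2$:*

$$\Gamma(\mathbf w,\mathbf w')-\min\Gamma=\sum_jE_{b_j}(w_j,w'_j).$$

*In particular, the minimizers are exactly the balanced pairs.*

**Proof.** The sum on the right equals $\Gamma(\mathbf w,\mathbf w')+\mathbf b\cdot\mathbf w+\mathbf b\cdot\sigma\mathbf w'$, so it differs from $\Gamma$ by a constant. It is nonnegative and vanishes exactly at balanced pairs. □

### 2.2. Circuits

A *circuit* with $m$ gates consists of integers $A_{kl},B_{kl}$, $1\le l<k\le m$, such that $\sum_l(|A_{kl}|+|B_{kl}|)\le3$ for each $k$. From an input $\alpha_1$, it computes:

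$$\alpha_k=\sum_{l<k}\big(A_{kl}\alpha_l+B_{kl}\psi(\alpha_l)\big),\qquad2\le k\le m.\tag{9}$$

By (6), every complex input with $|\alpha_1|\le10^{-m}$ gives $|\alpha_k|\le6^{k-1}|\alpha_1|\le1/10$. For $N\ge3$, the *standard input* is $\alpha_1=c(1,2)N^{-10m}/6$. Note that $0<c(1,2)<1$.

**Example 1** (Squaring Gate)**.** *Let $\alpha_{k+1}=\alpha_k+\psi(\alpha_k)$, where $0<\alpha_k\le1/10$. By Table 1 and (6), $0<2\alpha_{k+1}\le(2\alpha_k)^2$.*

For a real matrix $M$, let $\operatorname{val}M=\max_{\mathbf z}\min_a(M\mathbf z)_a$, where $\mathbf z$ ranges over nonnegative vectors with sum one.

**Theorem 1** (Simulation Theorem)**.** *Let $N\ge3$, let $g(a,e)$ be a rectangular array of distinct gates of a circuit with $m$ gates, and let $J\ge10^6m$. Put $M_{ae}=\rho(\alpha_{g(a,e)})-1$, evaluated at the standard input. In time polynomial in $J$ and $\log N$, one can construct $N$-polytopes $W_1,W_2\subseteq\mathbb D^J$, the same for both cases and with all probabilities in $[\frac1{2J},\frac3{2J}]$, such that:*

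1. *If $\operatorname{val}M<0$, then $\|\mathbf v-\mathbf u\|\ge0.49$ for all $\mathbf v\in\Theta$.*
2. *If $\operatorname{val}M\ge0$, then $\mathrm{KL}(\mathbf x\|\mathbf u)\le10^{-4}$ for some $\mathbf x\in\Theta$.*
3. *If $M$ has a single entry, then some pair in $W_1\times W_2$ with $\Phi-\min\Phi\le M^2$ has a pool $\mathbf x$ satisfying $\mathrm{KL}(\mathbf x\|\mathbf u)\le10^{-4}$.*

**Proof.** *The constraints.* We first write a linear system in variables that are all confined to $[-\frac12,\frac12]$. Each gate $l$ has seven variables $t_l,s_l,s_l',\xi_l^\pm,\eta_l^\pm$. Using the abbreviations:

$$p_l=1-t_l+\sum_{k>l}A_{kl}t_k,\qquad q_l=1+\sum_{k>l}B_{kl}t_k,$$

we require:

$$1+\xi_l^\pm=p_l\pm s_l,\qquad1+\eta_l^\pm=q_l\pm s'_l.$$

The input is supplied by variables $d_1,\dots,d_{10m},\xi_0,\eta_0$ with:

$$Nd_1=t_1,\qquad Nd_{l+1}=d_l,\qquad3\xi_0+d_{10m}=-1,\qquad\eta_0=2\xi_0+1.$$

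Each column $e$ of the array has a variable $z_e\ge0$, and we require:

$$2s_{g(a,e)}=z_e\quad\text{for all }a,e,\qquad\sum_e\big(s'_{g(a,e)}-s_{g(a,e)}\big)\ge0\quad\text{for all }a.\tag{10}$$

So far, there are $V\le20m$ variables. We add $R=\lfloor(J-1)/2\rfloor-V$ further variables $y\ge0$, each subject to $2y+2\sum_ez_e=1$.

Give every variable $x$ an *upper atom* of probability $(1+x)/J$ and a *lower atom* of probability $(1-x)/J$. The remaining one or two atoms get probability $1/J$. Let $W_1$ be the resulting set of probability functions.

To describe $W_1$ with small coefficients, require the remaining atoms to have a common probability $w_0$ and the two atoms of each variable to have total probability $2w_0$. This forces $w_0=1/J$. In each constraint, replace $x$ by $(w_{\rm upper}-w_{\rm lower})/(2w_0)$, and multiply by $2w_0$. All coefficients are then integers of absolute value at most $N$.

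Let $\sigma$ exchange the upper atom of each $\xi$-variable with that of the corresponding $\eta$-variable, and fix all other atoms. Put $W_2=\sigma W_1$.

*The vector $\mathbf b$.* Define $\alpha_0$ by $\rho(\alpha_0)=2$. For $0\le l\le m$, let $\mathbf b$ equal $\alpha_l$ on the upper atoms of the $\xi$-variables with index $l$, and $\psi(\alpha_l)$ on those of the $\eta$-variables with index $l$. Elsewhere, let it be zero.

Since $E_{\alpha_0}(1,2)=0$, we have $\alpha_0+2\psi(\alpha_0)=-c(1,2)$. Hence, on $W_1$:

$$J\,\mathbf b\cdot\mathbf w=2\sum_{l=1}^m\big(\alpha_lp_l+\psi(\alpha_l)q_l\big)-c(1,2)\,\frac{2-N^{-10m}t_1}3.$$

For $k\ge2$, the coefficient of $t_k$ vanishes by (9). That of $t_1$ vanishes by the choice of the standard input. Thus $\mathbf b\cdot\mathbf w$ is constant.

*Balanced pairs.* Write $\rho_l=\rho(\alpha_l)\in[0.7,1.3]$ for $1\le l\le m$. The equations $q_l=\rho_lp_l$ form the triangular system:

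$$t_l=1-\rho_l^{-1}+\sum_{k>l}(A_{kl}-\rho_l^{-1}B_{kl})t_k.$$

The linear part on the right is nilpotent and has $\ell_1$-operator norm at most six. Moreover, $\sum_l|1-\rho_l^{-1}|\le5\sum_l|\alpha_l|\le6^m\alpha_1$. The solution therefore satisfies $\|\mathbf t^*\|\le36^m\alpha_1\le10^{-3}$.

Take $\mathbf z\ge0$ with $\sum_ez_e\le\frac12$ and $M\mathbf z\ge0$. Set $\mathbf t=\mathbf t^*$, $s_{g(a,e)}=z_e/2$, all other $s_l=0$, and $s'_l=\rho_ls_l$. The equations determine the other variables. All of them lie in $[-\frac12,\frac12]$, since $|s_l|,|s'_l|\le0.325$ and $|p_l-1|,|q_l-1|\le0.003$. The inequalities in (10) say that $M\mathbf z\ge0$. We obtain $\mathbf w\in W_1$ such that $(\mathbf w,\sigma\mathbf w)$ is balanced. The choice $\mathbf z=0$ is always available, so $W_1\ne\emptyset$ and Lemma 1 applies.

*Claim 1.* A minimizer $(\mathbf w,\mathbf w')$ is balanced, so $\mathbf w$ and $\sigma\mathbf w'$ agree on all lower atoms. Both belong to $W_1$, and hence they are equal. Balance now gives $q_l\pm s'_l=\rho_l(p_l\pm s_l)$, so $s'_l=\rho_ls_l$. By (10), $M\mathbf z\ge0$, and $\operatorname{val}M<0$ forces $\mathbf z=0$.

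Every $y$ therefore equals $\frac12$. Both experts give probability $3/(2J)$ to the $R$ corresponding upper atoms, and either pool gives each of them at least as much. Its distance from $\mathbf u$ is thus at least $R/J\ge0.49$.

*Claim 2.* Take a balanced pair as above with $\sum_ez_e=\frac12$. Every $y$ is then zero, so both members of the pair equal $1/J$ outside $2V$ atoms. Their pool is $\mathbf x=\mathbf g/Z$, where $\mathbf g$ is their coordinatewise arithmetic or geometric mean and $1-V/J\le Z\le1$. Therefore:

$$\mathrm{KL}(\mathbf x\|\mathbf u)\le\frac{3V}{JZ}\log\frac32-\log Z\le\frac{3V}J\le10^{-4}.\tag{11}$$

*Claim 3.* Take $\mathbf t=\mathbf t^*$ and $z_1=\frac12$. Let $s_l=s'_l=\frac14$ at the distinguished gate, and $s_l=s'_l=0$ elsewhere. This defines $\mathbf w\in W_1$, and (11) again holds for the pool of $(\mathbf w,\sigma\mathbf w)$. At most four atoms contribute to the sum in Lemma 1, each at most $(2/J)(M/4)^2$ by (7). The claim follows from (8). □

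## 3. Convergence

### 3.1. The Number of Rounds

We give the chairman considerable freedom. A *run* is a sequence $\mathbf v_0=\mathbf u,\mathbf v_1,\dots$ in which each $\mathbf v_{\ell+1}$ is a linear or logarithmic pool, with arbitrary nonnegative weights, of $\mathbf v_0,\dots,\mathbf v_\ell,F(\mathbf v_0),\dots,F(\mathbf v_\ell)$. This covers the iteration of $F$, the iteration of $F_\lambda$ and every schedule of weights, adaptive or not.

The next lemma adapts the basic inequality of [2] to a reference point that is only nearly optimal.

**Lemma 2.** *Let $\mathbf x^{(i)}\in W_i$ have pool $\mathbf x$, and suppose that $\Phi(\mathbf x^{(1)},\dots,\mathbf x^{(n)})\le\min\Phi+\gamma$. Then, for every run and every $0<\lambda<1$:*

$$\mathrm{KL}(\mathbf x\|\mathbf v_\ell)\le \mathrm{KL}(\mathbf x\|\mathbf u)+\ell\gamma,\qquad \mathrm{KL}(\mathbf x\|\mathbf v^{[\lambda]})\le \mathrm{KL}(\mathbf x\|\mathbf u)+\gamma/\lambda.$$

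**Proof.** We first show that $\mathrm{KL}(\mathbf x\|F(\mathbf v))\le \mathrm{KL}(\mathbf x\|\mathbf v)+\gamma$ for all $\mathbf v$. In the linear case, joint convexity, (2) and (4) give:

$$\mathrm{KL}(\mathbf x\|F(\mathbf v))\le\frac1n\sum_i\big[\mathrm{KL}(\mathbf x^{(i)}\|\mathbf v)-\mathrm{KL}(\pi_i\mathbf v\|\mathbf v)\big]\le \mathrm{KL}(\mathbf x\|\mathbf v)+\gamma.$$

In the logarithmic case, (5) and (3) give:

$$\min\Phi+\mathrm{KL}(\mathbf x\|F(\mathbf v))\le\frac1n\sum_i\mathrm{KL}(\mathbf x\|\pi_i\mathbf v)\le\min\Phi+\gamma+\mathrm{KL}(\mathbf x\|\mathbf v).$$

The value of $\mathrm{KL}(\mathbf x\|\cdot)$ at a pool is at most the weighted mean of its values at the pooled points. This follows from convexity for linear pools and from (5) for logarithmic ones. Induction gives the first claim. The second follows from:

$$\mathrm{KL}(\mathbf x\|\mathbf v^{[\lambda]})\le\lambda\,\mathrm{KL}(\mathbf x\|\mathbf u)+(1-\lambda)\big(\mathrm{KL}(\mathbf x\|\mathbf v^{[\lambda]})+\gamma\big).\qquad\square$$

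**Theorem 2** (Slow Deliberation)**.** *Let $N\ge3$, $J\ge2\cdot10^6$, $m=\lfloor J/10^6\rfloor$ and $T=N^{2^m}$. There are $N$-polytopes $W_1,W_2\subseteq\mathbb D^J$, with all probabilities in $[\frac1{2J},\frac3{2J}]$, for which the following points have distance at least $0.45$ from $\Theta$:*

1. *the members $\mathbf v_\ell$, $\ell\le T$, of every run;*
2. *the points $\mathbf v^{[\lambda]}$ with $\lambda\ge1/T$.*

**Proof.** Apply Theorem 1 to the circuit that follows the input by $m-2$ squaring gates and ends with $\alpha_m=-\alpha_{m-1}$. Let $M$ be the single entry $\rho(\alpha_m)-1$. By Example 1, $0<2\alpha_{m-1}\le N^{-10m2^{m-2}}$. Hence $M<0$, and since $m\ge2$ and $J<10^6(m+1)$:

$$M^2\le3N^{-5m2^m}\le\gamma:=\frac1{10^4JT}.\tag{12}$$

Take $\mathbf x$ from Claim 3. By Lemma 2, every listed point $\mathbf v$ satisfies $\mathrm{KL}(\mathbf x\|\mathbf v)\le2\cdot10^{-4}$. By (1), $\|\mathbf v-\mathbf u\|\le\|\mathbf v-\mathbf x\|+\|\mathbf x-\mathbf u\|\le0.04$. Claim 1 completes the proof. □

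### 3.2. The Rate in the Chairman Theorem

Throughout this subsection, we are in the logarithmic case. Let $\mathbf v^*=\mathbf{SEP}$, let $\omega^*=(\mathbf v^*,\pi_1\mathbf v^*,\dots,\pi_n\mathbf v^*)$, and let $\varphi^*=\varphi(\omega^*)=\min\Phi$. Define the ratios:

$$r^{(i)}_j=v^*_j/(\pi_i\mathbf v^*)_j.$$

Since $\mathbf v^*$ is the logarithmic pool of its projections, $\frac1n\sum_i\log r^{(i)}_j=\varphi^*$ for every $j$. Writing $\mathbf r\mathbf w$ for a coordinatewise product, we obtain, for arbitrary arguments in $\mathbb D^J$:

$$\varphi(\mathbf v,\mathbf w^{(1)},\dots,\mathbf w^{(n)})=\varphi^*+\frac1n\sum_i\mathrm{KL}(\mathbf v\|\mathbf r^{(i)}\mathbf w^{(i)}).\tag{13}$$

The first-order condition for $\pi_i\mathbf v^*$ says that $\mathbf r^{(i)}\cdot\mathbf w\le1$ on $W_i$, with equality at $\pi_i\mathbf v^*$.

We first extend the lower bound to arbitrarily small $\lambda$.

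**Theorem 3.** *For the polytopes constructed in Theorem 2 and every $0<\lambda<1$:*

$$\|\mathbf v^{[\lambda]}-\mathbf{SEP}\|\ge\min\{1/40,\ \lambda T\}.$$

**Proof.** The projections of $\mathbf v^*$ form a balanced pair. Thus $r_j^{(1)}=(1+b_j)/Z$ and $r_j^{(2)}=(1+\psi(b_j))/Z$, where $Z$ is the normalizer of their pool. It follows that $\mathbf r^{(i)}\cdot\mathbf w$ is constant on $W_i$, and so equals one. Two numbers with ratio at most three have a geometric mean of at least $3/4$ of their arithmetic mean. Hence $\frac34\le Z\le1$ and $\frac12\le Jv^*_j\le2$.

Let $(\mathbf x^{(1)},\mathbf x^{(2)})$ be the pair from Claim 3, with pool $\mathbf x$, and let $\gamma$ be as in (12). For $0<\theta\le\frac12$, put $\omega_\theta=(1-\theta)\omega^*+\theta(\mathbf x,\mathbf x^{(1)},\mathbf x^{(2)})$. When (13) is applied to $\omega_\theta$, the second arguments of KL are probability functions with coordinates at least $1/(4J)$. Using both sides of (1), and then (13) again:

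$$\varphi(\omega_\theta)-\varphi^*\le4J\theta^2\cdot\frac12\sum_i\|\mathbf x-\mathbf r^{(i)}\mathbf x^{(i)}\|^2\le8J\theta^2\gamma.$$

Also, $h(\mathbf v^*)-h(\mathbf x)\ge0.49^2/2-10^{-4}\ge1/10$. The minimizing property of $\mathbf v^{[\lambda]}$ and the convexity of $h$ now give:

$$h(\mathbf v^{[\lambda]})\le h(\mathbf v^*)-\theta/10+8J\theta^2\gamma/\lambda.$$

For $\theta=\min\{\frac12,20\lambda T\}$, the last term is at most $\theta/20$. By convexity once more:

$$\theta/20\le h(\mathbf v^*)-h(\mathbf v^{[\lambda]})\le\sum_j(v_j^*-v_j^{[\lambda]})\log(Jv^*_j)\le\|\mathbf v^*-\mathbf v^{[\lambda]}\|.\qquad\square$$

For the matching upper bound, let $W_1,\dots,W_n$ be arbitrary $N$-polytopes, $N\ge2$. Write $X\lesssim Y$ if $X\le N^{2^{CnJ}}Y$ for an absolute constant $C$. We need two known results.

- **Hoffman's bound** ([12], Theorem 10.5, with zero objective). Suppose that a system of linear inequalities in $k$ unknowns is solvable and that the origin violates each inequality by at most $\beta$. Then some solution has $\ell_\infty$-norm at most $kH\beta$, where $H$ bounds the absolute values of the entries of the inverses of all nonsingular submatrices of the coefficient matrix.
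- **The radius bound** ([13], Theorem 2). If an integer polynomial in $k$ variables, of degree at most $d\ge2$ and with coefficients of at most $s$ bits, has a real zero, then it has one of norm at most $2^{sd^{O(k)}}$.

Let $P$ be the polyhedron of all $\omega=(\mathbf v,\mathbf w^{(1)},\dots,\mathbf w^{(n)})$ with $\mathbf v\in\mathbb R^J$, $\sum_jv_j=1$ and $\mathbf w^{(i)}\in W_i$. Define the linear map $L\omega=(\mathbf v-\mathbf r^{(i)}\mathbf w^{(i)})_{i\le n}$. By (13) and (1), every $\omega\in P$ with positive $\mathbf v$ satisfies:

$$\varphi(\omega)-\varphi^*\ge\|L\omega\|_\infty^2/(2n).\tag{14}$$

If $\omega\in P$ and $L\omega=0$, then $\mathbf v$ is positive, $\varphi(\omega)=\varphi^*$ and $\mathbf v\in\Theta$.

**Lemma 3.** *For every $\omega\in P$, there is $\delta$ such that $L\delta=L\omega$, $\omega-\delta\in P$, $\omega^*+\delta\in P$ and $\|\delta\|\lesssim\|L\omega\|_\infty$.*

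**Proof.** The first three conditions form a linear system in $\delta$, which is solved by $\omega-\omega^*$. The origin violates it by at most $\|L\omega\|_\infty$. Each coefficient is an integer of absolute value at most $N$ or one of the numbers $\pm r^{(i)}_j$. By Hoffman's bound, it suffices to show that the inverse of any nonsingular submatrix $Q(\mathbf r)$ has entries of absolute value $\lesssim1$.

By the first-order condition, $\mathbf r^{(i)}$ lies in the span $U_i$ of the all-ones vector and the normals of at most $J$ constraints that are active at $\pi_i\mathbf v^*$. Consider the following conditions on unknowns $\tilde{\mathbf v},\tilde{\mathbf w}^{(i)}\in\mathbb D^J$ and $\tilde{\mathbf r}^{(i)}\in U_i$:

- $\tilde{\mathbf w}^{(i)}$ satisfies the selected constraints with equality;
- $\tilde{\mathbf v}=\tilde{\mathbf r}^{(i)}\tilde{\mathbf w}^{(i)}$ for all $i$;
- $\prod_i\tilde r_j^{(i)}$ does not depend on $j$.

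They are satisfied by $\omega^*$ and $\mathbf r$. We claim that they force $\tilde{\mathbf r}=\mathbf r$. Indeed, $\tilde{\mathbf w}^{(i)}-\pi_i\mathbf v^*$ is orthogonal to $U_i$, so $\mathbf r^{(i)}\tilde{\mathbf w}^{(i)}$ and $\tilde{\mathbf r}^{(i)}\pi_i\mathbf v^*$ are probability functions. Let $\tilde\varphi=\varphi(\tilde{\mathbf v},\tilde{\mathbf w}^{(1)},\dots,\tilde{\mathbf w}^{(n)})$. Identity (13) also holds with $\tilde{\mathbf r},\tilde\varphi$ in place of $\mathbf r,\varphi^*$, and at $\omega^*$ it gives $\varphi^*\ge\tilde\varphi$. The original identity then gives $\sum_i\mathrm{KL}(\tilde{\mathbf v}\|\mathbf r^{(i)}\tilde{\mathbf w}^{(i)})\le0$, which proves the claim.

Append the equations $Q(\tilde{\mathbf r})\mathbf y=\mathbf e$, where $\mathbf e$ is a coordinate vector. The system remains solvable, and in every solution, $\mathbf y$ is the corresponding column of $Q(\mathbf r)^{-1}$.

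Introduce unknowns for the coefficients in the spans and for the partial products, and express each condition $x>0$ as $x\zeta^2=1$ with a new unknown $\zeta$. We obtain $O(nJ)$ equations of degree at most three in $O(nJ)$ unknowns. The sum of their squares has degree at most six and coefficients of $O(\log(NnJ))$ bits. The radius bound gives $\|\mathbf y\|\lesssim1$. □

**Theorem 4** (Quantitative Chairman Theorem)**.** *There is an absolute constant $C$ with the following property. Let $W_1,\dots,W_n\subseteq\mathbb D^J$ be $N$-polytopes, $N\ge2$, and put $K=N^{2^{CnJ}}$. Then, in the logarithmic case, for all $0<\lambda<1$ and $\ell\ge0$:*

$$\|\mathbf v^{[\lambda]}-\mathbf{SEP}\|\le K\lambda,\qquad\|F_\lambda^\ell(\mathbf u)-\mathbf{SEP}\|\le K\lambda+\sqrt{2(1-\lambda)^\ell\log J}.$$

**Proof.** By Cramer's rule applied to the vertices, all probabilities in the $W_i$ are at least $\mu=(JN)^{-J}$. The same is true of their pools, with or without $\mathbf u$. Hence $r_j^{(i)}\ge\mu$. Note that $1/\mu\lesssim1$.

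For the first inequality, we may assume that $\lambda\le\frac12$. Put $\tau=\lambda/(1-\lambda)$. Let $\omega$ consist of $\mathbf v=\mathbf v^{[\lambda]}$ and its projections $\mathbf w^{(i)}$, so that $\omega$ minimizes $\varphi+\tau h$. Put $\beta=\|L\omega\|_\infty$, and take $\delta$ from Lemma 3. The first component $\mathbf v'$ of $\omega-\delta$ lies in $\Theta$, and $\|\mathbf v-\mathbf v'\|\lesssim\beta$. As in the usual error bound for regularization (*cf.* [14]), comparing $\omega$ with $\omega-\delta$ and using (14) gives:

$$\beta^2/(2n)\le\varphi(\omega)-\varphi^*\le\tau\big(h(\mathbf v')-h(\mathbf v)\big)\lesssim\tau\beta.$$

Thus $\beta\lesssim\tau$, and it remains to bound $\|\mathbf v'-\mathbf v^*\|$.

Let $\zeta=\omega-\delta-\omega^*$. Since $\omega-\zeta\in P$, the derivative of $\varphi+\tau h$ at $\omega$ along $\zeta$ is nonpositive. Since $L\zeta=0$, moving along $\zeta$ changes $\mathbf v$ and every $\mathbf r^{(i)}\mathbf w^{(i)}$ at the same rate $\mathbf v'-\mathbf v^*$. By (13), the derivative of $\varphi$ is therefore:

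$$\frac1n\sum_{i,j}(v'_j-v^*_j)(\log x_{ij}+1-x_{ij}),\qquad x_{ij}=\frac{v_j}{r_j^{(i)}w_j^{(i)}}.$$

Here, $|\log x_{ij}+1-x_{ij}|\le(x_{ij}-1)^2/x_{ij}\le\beta^2/\mu^3\lesssim\tau^2$. It follows that:

$$\sum_j(v_j'-v_j^*)\log v_j\lesssim\tau\|\mathbf v'-\mathbf v^*\|.$$

We may replace $\log v_j$ by $\log v_j'$, as $|\log v_j-\log v'_j|\lesssim\tau$. Moreover, $\sum_j(v'_j-v^*_j)\log v^*_j\ge0$, because $\mathbf v^*$ minimizes $h$ over $\Theta$. By (1), applied in both directions:

$$\|\mathbf v'-\mathbf v^*\|^2\le\sum_j(v'_j-v_j^*)(\log v'_j-\log v_j^*)\lesssim\tau\|\mathbf v'-\mathbf v^*\|.$$

Hence $\|\mathbf v-\mathbf v^*\|\lesssim\tau\le2\lambda$.

For the second inequality, let $\lambda$ be arbitrary, and let $m_\lambda$ be the minimum of $(1-\lambda)\varphi+\lambda h$. For any $\mathbf s\in\mathbb D^J$, (5) and (3) give:

$$m_\lambda+\mathrm{KL}(\mathbf v\|F_\lambda(\mathbf s))\le\lambda h(\mathbf v)+\frac{1-\lambda}n\sum_i\mathrm{KL}(\mathbf v\|\pi_i\mathbf s)\le m_\lambda+(1-\lambda)\mathrm{KL}(\mathbf v\|\mathbf s).$$

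So $\mathrm{KL}(\mathbf v\|F^\ell_\lambda(\mathbf u))\le(1-\lambda)^\ell\log J$, and (1) completes the proof. □

This answers our first question. Accuracy $\varepsilon\in(0,1)$ is guaranteed by:

$$\lambda=\frac{\varepsilon}{2K},\qquad\ell\ge\frac{2K}\varepsilon\log\frac{8\log J}{\varepsilon^2}.$$

For two experts, Theorems 2 and 3 show that only the constant $C$ in $K$ can be improved.

If the experts are jointly consistent, then every $r_j^{(i)}$ equals one. The matrices in Lemma 3 are then integral, and Cramer's rule in place of the radius bound gives $K=(nJN)^{O(nJ)}$. The second exponential is thus due to disagreement.

## 4. Computability

The bounds above concern projecting and pooling. We now allow any algorithm whose input is the list of constraints on the $J$ atoms.

A *straight-line program* starts with the integer one and forms each further integer as the sum, difference or product of two earlier ones. *Succinct linear programming* is the problem of deciding whether $G\mathbf x\ge\mathbf g$ has a solution $\mathbf x\ge0$, when the entries of $G$ and $\mathbf g$ are given by such a program. PosSLP asks whether a given output $X$ is positive, which is the special case $0\cdot x\ge1-X$.

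**Theorem 5.** *An instance of succinct linear programming can be transformed in polynomial time into two $3$-polytopes, with all probabilities in $[\frac1{2J},\frac3{2J}]$, for which the following holds. Let $\mathbf v$ be $\mathbf{SEP}$, $\mathbf{coSEP}$ or, in either case, $\lim_\ell F^\ell(\mathbf u)$. Then $\|\mathbf v-\mathbf u\|\le0.03$ if the instance is feasible, and $\|\mathbf v-\mathbf u\|\ge0.49$ otherwise.*

*Consequently, approximating any of these four points within $\ell_1$-error $1/5$ is at least as hard as succinct linear programming, and in particular is PosSLP-hard.*

**Proof.** We first create a gap. The entries of the instance are at most doubly exponential in its size. By Cramer's rule, a feasible instance has a solution with $\sum_ex_e\le H_1$, for an integer $H_1$ obtained by polynomially many squarings. Hence it is feasible exactly when:

$$G'=\big(H_1G-\mathbf g\mathbf 1^{\mathsf T}\ \big|\ -\mathbf g\big)$$

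has $\operatorname{val}G'\ge0$. By Cramer's rule again, $\operatorname{val}G'$ is rational with denominator at most a similarly obtained integer $H_2$. Put $G''_{ae}=2H_2G'_{ae}+1$. Then $\operatorname{val}G''\ge1$ for feasible instances, and $\operatorname{val}G''\le-1$ otherwise. The entries of $G''$ are computed by a straight-line program of polynomial length $S$.

Next, we simulate this program by a circuit with input $x$. Products come from second differences, a device familiar from neural networks; see, e.g., [15]. Two gates compute:

$$\Pi(\alpha,\alpha')=\psi(\alpha+\alpha')-\psi(\alpha)-\psi(\alpha')=2\alpha\alpha'\big(1+O(|\alpha|+|\alpha'|)\big).$$

The expansion holds because $\Pi$ is analytic and vanishes on both axes.

Say that a gate *codes $X$ in degree $d$* if its value is $\frac12X(2x)^d+O(x^{d+1})$. The input codes one in degree one. Sums and differences of codes of degree $d$ code sums and differences in degree $d$, while $\Pi$ codes the product in degree $2d$. After each multiplication, we multiply the codes of all earlier integers of the program by the code of one, so that they again share a degree. Finally, we copy the code of each $G''_{ae}$ into its own gate $g(a,e)$. The circuit has a polynomial number $m_0$ of gates, and the final degree satisfies $d\le2^S$.

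Put $\epsilon=10^{-m_0}$. On the disc $|x|\le\epsilon$, the function $M_{ae}(x)=\rho(\alpha_{g(a,e)})-1$ is analytic, is bounded by one, and equals $G''_{ae}(2x)^d+O(x^{d+1})$. For $0<x\le\epsilon/2$, Cauchy's estimates bound the remainder by $2(x/\epsilon)^{d+1}$. Therefore:

$$\big|M_{ae}(x)/(2x)^d-G''_{ae}\big|\le1/10\qquad\text{if }0<x\le\epsilon^{d+2}.\tag{15}$$

Now, let $x$ be produced from a new input by $S+2$ squaring gates, and let $m\ge m_0$ be the total number of gates. The standard input for $N=3$ satisfies $2\alpha_1\le\epsilon$. By Example 1, $0<x\le\epsilon^{2^{S+2}}\le\epsilon^{d+2}$. By (15), in both cases, $\operatorname{val}M\ge0$ exactly when the instance is feasible.

Apply Theorem 1 with $J=10^6m$. Each of the four points belongs to its set $\Theta$, so Claim 1 settles infeasible instances. For a feasible instance, take $\mathbf x$ from Claim 2. Lemma 2 with $\gamma=0$ gives $\mathrm{KL}(\mathbf x\|\mathbf v)\le10^{-4}$ after passing to the limit in $\lambda$ or $\ell$. By (1), $\|\mathbf v-\mathbf u\|\le2\sqrt{2\cdot10^{-4}}<0.03$. □

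Theorem 5 also bears on the problem, raised in Section 3.1 of [4], of describing the limit of the iteration without a chairman. No description of that limit can be evaluated within error $1/5$ in polynomial time, unless PosSLP can be solved in polynomial time.

The choice of divergence matters here. For the squared Euclidean distance, the minimizers of $\Phi$ form a rational polytope, and the chairman's limit is found exactly by two convex quadratic programs, and so in polynomial time [16].

We have not optimized the numerical constants, and the upper bound of Theorem 4 is proven only for $\mathbf{SEP}$ with equal weights. The corresponding upper bound for $\mathbf{coSEP}$, the true dependence on the number of experts and a converse to the reduction in Theorem 5 are not settled here.
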